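# Optimal Categorization with Exceptions

Claude

*Autonomous unpublished manuscript*

**Abstract**

A subject predicts an object's value by the average of the past observations in its category. This paper asks how well she can do if the categories are chosen by someone who knows both the true distribution and her data base, and how much of the gain requires categories that are not intervals. I study a one-dimensional regression with Gaussian noise, a monotone mean whose slope is bounded above and away from zero, and categories of comparable probability. With $n$ observations, the optimal excess prediction error has order $n^{-2}$, and the optimal number of categories is proportional to $n$. In the linear model there are asymptotically at most two observations per category on average, for every fixed noise level. If the categories may have at most $s$ gaps in total, then up to logarithmic factors the optimal error passes through the four rates $n^{-2/3}$, $(ns)^{-1/2}$, $ns^{-3}$ and $n^{-2}$. The transitions occur at $s=n^{1/3}$, $s=n^{3/5}$ and $s=n$.

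**Keywords:** Categorization; Prediction; Convexity; Exceptions; Calibration.
**JEL codes:** C14, D83.

## 1 Introduction

Many classifications consist of simple rules together with lists of exceptions. A credit rating may follow a scorecard except for a few firms, and a medical instructor may file an atypical patient under a heading that the measurements would not suggest. People also appear to learn categories in this form (Nosofsky et al. (1994)). Economic models, in contrast, often take categories to be convex.

Mohlin (2011) provides a model in which the value of exceptions can be measured. A subject observes the $x$-value of an object and predicts its $y$-value by the sample mean in the object's category. Categories may be finite unions of intervals. A categorization is *ex ante optimal* if it minimizes expected prediction error before the data arrive. It is *ex post optimal* if it minimizes expected prediction error given the data base. Mohlin argues that in both cases the number of categories balances homogeneity against sample size. His ex post results, however, compare pairs of given categorizations, and they do not identify the optimum.

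This paper determines the order of the ex post optimal error, and how it depends on the permitted departure from convexity. I assume Gaussian noise and a monotone mean with slope bounded above and away from zero. This includes Mohlin's linear regression model. In that model, $k$ equal intervals chosen in advance have expected excess error of about $1/(12k^2)+\sigma^2k/n$, in suitable units. The best such choice has order $n^{1/3}$ categories and error of order $n^{-2/3}$.

The first result is that the ex post optimum looks very different. Its error has order $n^{-2}$, and its number of categories is proportional to $n$. In the linear model the error lies asymptotically between $1/(12n^2)$ and $1/(3n^2)$, whatever the fixed noise level. The reason is that a category need not be large for its noise to average out. It is enough to put together two observations whose errors cancel.

The second and main result describes the passage from convex categories to this optimum. A category made up of $c$ separate intervals has $c-1$ *gaps*. I bound the total number of gaps by $s$ and leave the number of categories free. Up to logarithmic factors, the optimal error is as follows.

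| Number of gaps | Optimal excess error | Attained by |
|---|---|---|
| $s\le n^{1/3}$ | $n^{-2/3}$ | intervals |
| $n^{1/3}\le s\le n^{3/5}$ | $(ns)^{-1/2}$ | exchanges between neighboring categories |
| $n^{3/5}\le s\le n$ | $ns^{-3}$ | exchanges and individual exceptions |
| $s\ge n$ | $n^{-2}$ | regrouping individual observations |

Thus seeing the data does not improve the exponent unless convexity is given up. Moreover, the elasticity of the error with respect to the number of gaps is not diminishing. It moves from $0$ to $1/2$ to $3$ before the gains are exhausted.

Section 2 sets up the model and section 3 states the results. Section 4 interprets them, section 5 discusses earlier work, and section 6 concludes. The proofs are collected in the appendix, section 7.

## 2 Model

### 2.1 Subject and Objects

The data base consists of $n$ independent objects $(x_i,y_i)$, with

$$y_i=\mu(x_i)+\sigma z_i .$$

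Here $x_i$ is uniform on $[0,1]$, $z_i$ is standard normal and independent of $x_i$, and $\sigma>0$. The mean satisfies $\mu(0)=0$, $\mu(1)=1$ and

$$b\,(x'-x)\le \mu(x')-\mu(x)\le B\,(x'-x)\qquad\text{for } x<x',$$

where $0<b\le 1\le B$. Any density of $x$ that is bounded above and away from zero can be brought to this form by relabeling $x$ by its quantile.

The *linear model* is the case $b=B=1$. It is Mohlin's model $y=\alpha+\beta x+\text{noise}$, with $\beta\neq0$ and $y$ measured in units of $|\beta|$.

### 2.2 Categories

A categorization $C$ is a partition $\{X_1,\dots,X_k\}$ of $[0,1]$ into finite unions of intervals. Write $|X_j|$ for the total length of $X_j$. Following Mohlin, fix $\rho\in(0,1)$ and call $C$ *feasible* if every category contains an observation and $|X_j|/|X_l|>\rho$ for all $j,l$. Feasibility implies

$$k\le n\qquad\text{and}\qquad |X_j|>\rho/n. \tag{1}$$

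The connected components of a category are its *pieces*. The number of *gaps* of $C$ is the total number of pieces minus $k$. It is zero exactly when all categories are convex.

Pieces may be single points, but this is only a convenience. All categories constructed below have equal length. Their one-point pieces can be widened slightly without affecting feasibility, the predictions or the number of gaps.

### 2.3 Prediction Error and Optimality

The prediction $\hat y_j$ for category $j$ is the mean of the $y_i$ with $x_i\in X_j$. Given the data base, the expected squared error on a new object is $\sigma^2+R(C)$, where

$$R(C)=\sum_{j=1}^k\int_{X_j}\big(\mu(x)-\hat y_j\big)^2dx$$

is the *excess error*.

**Definition 1** *$R_n^*$ is the infimum of $R(C)$ over feasible categorizations. $R_n(s)$ is the infimum over those with at most $s$ gaps. A feasible $C$ is **nearly optimal** if $R(C)\le R_n^*+n^{-3}$.*

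I use infima because boundaries can move continuously between observations. Any ex post optimal categorization in Mohlin's sense is nearly optimal.

Throughout, $\mu$, $\sigma$ and $\rho$ are fixed. An event holds *with high probability* if its probability tends to one as $n\to\infty$.

## 3 Results

### 3.1 Preliminary Results

The following standard quantization bound holds for every data base.

**Lemma 1** *A categorization with $k$ categories has $R(C)\ge 1/(12Bk^2)$.*

By (1), the error can therefore never be of smaller order than $n^{-2}$. The bound ignores noise entirely, so one might expect it to be far from attainable.

### 3.2 Ex Post Optimal Categorizations

Let $p=\Pr(0\le y\le1)$ be the probability that an observation falls within the range of $\mu$. Note that $p\le 1/(\sigma\sqrt{2\pi})$.

**Proposition 1** *For every $\eta>0$, the following hold with high probability.*

***(a)*** *The optimal error satisfies*
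$$\frac{1-\eta}{3B(1+p)^2}\le n^2R_n^*\le\frac{(1+\eta)B^2}{3}.$$

***(b)*** *The number $k$ of categories in every nearly optimal categorization satisfies*
$$\frac{1-\eta}{2B^{3/2}}\le\frac kn\le\frac{(1+\eta)(1+p)}{2}.$$

In the linear model, $n^2R_n^*$ is thus asymptotically between $1/12$ and $1/3$, and $k/n$ is asymptotically at least $1/2$. These bounds do not depend on $\sigma$, although the sample size at which they take effect does. As $\sigma$ grows, $p$ tends to zero and the bounds of the proposition meet, at error $1/(3n^2)$ and $n/2$ categories.

The construction cuts $[0,1]$ into slightly fewer than $n/2$ cells. Each cell receives two observations whose average is almost exactly the right prediction for it. The leftover observations go to the single cell for which their own average is about right.

### 3.3 The Value of Gaps

Define

$$G_n(s)=\begin{cases}n^{-2/3}&\text{if } 0\le s\le n^{1/3},\\ (ns)^{-1/2}&\text{if } n^{1/3}\le s\le n^{3/5},\\ ns^{-3}&\text{if } n^{3/5}\le s\le n,\\ n^{-2}&\text{if } s\ge n.\end{cases}$$

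**Proposition 2** *With high probability, simultaneously for all $s\ge0$,*
$$(\log n)^{-16}\,G_n(s)\le R_n(s)\le(\log n)^{16}\,G_n(s).$$

I have not tried to optimize the power of the logarithm. The lower bound covers every feasible categorization with at most $s$ gaps, however it depends on the data and on $\mu$.

The two middle rates can be understood by a rough calculation. Cut $[0,1]$ into $s$ blocks of about $m=n/s$ observations, and give $r=s/k$ blocks to each of $k$ categories. Two neighboring categories can pass about $r\sqrt m$ units of noise between them by exchanging suitably chosen blocks. This is also the typical total noise in $r$ consecutive categories. Exchanges can therefore spread that total evenly, leaving only $\sqrt m$ in each category.

There are two ways to treat what remains. One is to tolerate it. This shifts each prediction by $\sqrt m/(rm)=k/\sqrt{ns}$, which balances the approximation error $1/k$ when $k=(ns)^{1/4}$. The other is to expel about $\sqrt m$ observations from each category. This costs $k\sqrt m$ gaps, so it is affordable up to $k=s^{3/2}n^{-1/2}$. The second method overtakes the first at $s=n^{3/5}$.

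**Corollary 1** *With high probability, every feasible categorization into intervals has excess error at least $n^{-2/3}(\log n)^{-16}$, and every nearly optimal categorization has more than $n(\log n)^{-6}$ gaps.*

## 4 Discussion

### 4.1 Ex Ante and Ex Post Optimality

Proposition 2 of Mohlin (2011) states that the ex ante optimal number of categories per observation tends to zero. Proposition 1 above shows that the ex post optimal number does not. His footnote 11 suggests that restricting attention to convex categories is harmless in large samples. Corollary 1 shows that, for the ex post optimum, this restriction multiplies the error by $n^{4/3+o(1)}$.

The difference arises because the sample mean of a category fixed in advance has variance inversely proportional to its number of observations. A category chosen after the data are seen is under no such constraint. Comparisons between fixed categorizations therefore need not describe the optimum.

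### 4.2 Categories as Communication

A subject who had to estimate even an intercept could not guarantee mean squared error of smaller order than $1/n$. The rate $n^{-2}$ reflects the knowledge of whoever chooses the categories.

A natural interpretation is that of an instructor who knows $\mu$, but who can influence a student only by saying which cases belong together. The student then averages her own experience. Proposition 2 measures how much the instructor can convey with a classification of given irregularity. With intervals she achieves only the exponent of a fixed grid. With about $n$ gaps she achieves the order of error she would get by dictating $n$ predictions outright.

## 5 Related Literature

The model and the notion of ex post optimality are due to Mohlin (2011). The published version, Mohlin (2014), develops the bias-variance trade-off for convex categories. Fryer and Jackson (2008) fix the number of categories. Gärdenfors (2000) postulates convexity, and Whitmeyer (2026) derives it for efficient summaries in which each category is represented by its population mean. Here the representative is a sample mean, which is why non-convexity pays. Schwartzstein and Sunderam (2021) study an informed party who influences beliefs by organizing known data, through models rather than categories.

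In statistics, the subject's predictor is called a regressogram. Oracle benchmarks for regressograms, as in Arlot and Massart (2009), select from a collection of partitions specified in advance. I know of no earlier rates for an oracle that may use arbitrary finite unions of intervals, or a given number of gaps.

The closest mathematical work concerns calibration. The predictors generated by categorizations are step functions that are perfectly calibrated on the sample. Błasiok et al. (2023) introduce the distance to the nearest calibrated predictor, and Qiao and Zheng (2024) study it for sequences. For binary outcomes, Qiao (2026) shows that sampling raises this $L^1$ distance by at most order $n^{-1/3}$, and that this is sharp in the worst case. That rate corresponds to the first regime of proposition 2. In those papers, distance and calibration refer to the same distribution. Here calibration holds on the sample while error is measured on the population, and the number of gaps governs how far the two can be separated.

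Several ideas in the proofs are borrowed. Testing residuals against Lipschitz functions comes from Kakade and Foster (2008) and Błasiok et al. (2023). The latter also restore calibration by detaching small masses and pooling them at their mean. The exponents were suggested to me by the problem of following a random walk with limited energy or variation (Lifshits and Setterqvist (2015), Łochowski and Miłoś (2013)). Proposition 1 uses a matching theorem of Kahn (1996).

## 6 Conclusion

In a monotone Gaussian regression, the ex post optimal categorization has order $n$ categories and excess error of order $n^{-2}$. Convex categories attain only the exponent $2/3$, and the number of gaps determines the exponent in between.

I have not determined the logarithmic factors in proposition 2, nor the exact constant in proposition 1 for a given finite $\sigma$. Also, the constructions place many exceptions in a single category. It would be interesting to know what can be achieved when every category has at most two pieces.

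## 7 Appendix

Write $\lambda=\log n$ and $\bar\mu=\int_0^1\mu\in(0,1)$. For a given $k$, let $Q_1,\dots,Q_k$ be the consecutive *cells* of length $1/k$, and let $t_j=\mu((j-\frac12)/k)$. Then $\sum_jt_j=k\bar\mu+O(1)$.

Almost surely the $x_i$ are distinct and irrational. To *move* observation $i$ to a category is to reassign the single point $x_i$ to it. This changes no lengths and creates at most two additional pieces. Throughout, $n$ is taken sufficiently large.

### 7.1 Preliminaries

**Proof of Lemma 1.** For any measurable set $A$ and any number $a$, we have $\int_A(u-a)^2du\ge|A|^3/12$. The sets $\mu(X_j)$ partition $[0,1]$. Substituting $u=\mu(x)$ and using convexity of the cube,
$$R(C)\ge\frac1{12B}\sum_j|\mu(X_j)|^3\ge\frac1{12Bk^2}.\qquad■$$

### 7.2 Ex post optimality

I use the following form of the Frankl–Rödl–Pippenger theorem.

**Theorem (Kahn (1996))** *For every $\gamma>0$ there is $\gamma'>0$ with the following property. Suppose the edges of a finite 3-uniform hypergraph have nonnegative weights. Suppose that the edges containing any one vertex have total weight at most $1$, and that the edges containing any two distinct vertices have total weight at most $\gamma'$. Then there is a family of disjoint edges whose number is at least $1-\gamma$ times the total weight.*

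**Lemma 2** *Fix $\eta\in(0,1)$ and $\theta\in(0,b)$, and let $k=\lfloor(1-\eta)n/2\rfloor$. With high probability there are $k$ disjoint pairs of observations such that the $j$th pair $\{i,i'\}$ satisfies $|y_i+y_{i'}-2t_j|\le\theta/n$.*

**Proof of Lemma 2.** Put $\delta=\theta/n$, and say that such a pair *serves* $j$. The $t_j$ are at least $b/k$ apart, so a pair serves at most one $j$. Let $\psi$ be the $N(0,\sigma^2)$ density. The density of $y$ is $f(y)=\int_0^1\psi(y-\mu(x))dx$, which is bounded, continuous and positive.

**(i) A reserve.** Split the last $n-2k$ observations into two groups, each of size at least $\eta n/3$. For given $j$, call $l\in\{0,\dots,n-1\}$ *good* if both of the following hold:

- the first group has a $y$-value in $t_j+[l\delta,(l+1)\delta)$;
- the second group has a $y$-value in $t_j-(l\delta,(l+1)\delta]$.

These intervals lie in $[-1,2]$. Hence each $l$ is good with probability at least some $c>0$ that depends only on $\eta$, $\theta$ and the model.

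Changing one observation changes the number of good $l$ by at most one. By the bounded differences inequality and a union bound, with high probability every $j$ has at least $cn/2$ good values. So every $j$ is served by at least $cn/2$ disjoint pairs from the reserve.

**(ii) A fractional matching.** Fix $\gamma\in(0,c/6)$, and choose $M$ with $P_M=\int_{-M}^M\psi\ge1-\gamma$. Constants in the rest of this proof may depend on $\eta$, $\theta$ and $M$.

Take as vertices the $k$ cells and the first $2k$ observations. Give the triple $\{j,i,i'\}$ the weight $W_j(y_i,y_{i'})$, where

$$W_j(y,y')=\frac{\psi((y-y')/2)}{4k^2\delta\, f(y)f(y')}\;\mathbf 1\big\{|y+y'-2t_j|\le\delta,\ |y-y'|\le2M\big\}.$$

A positive weight requires $y,y'\in[-M-1,M+2]$. Therefore $W_j=O(1/n)$ uniformly. Let $d_v$ be the total weight at vertex $v$.

Consider first a cell $j$. The substitution $(y,y')\mapsto(y+y',(y-y')/2)$ has Jacobian of absolute value one, so

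$$\mathbb E\,d_j=\binom{2k}{2}\frac{2\delta P_M}{4k^2\delta}=\Big(1-\frac1{2k}\Big)P_M .$$

Given $y_i$, the weight $W_j(y_i,y_{i'})$ is positive with probability $O(1/n)$. Hence $\mathbb E\,W_j^2=O(n^{-3})$ and $\mathbb E[W_j\mid y_i]=O(n^{-2})$. Summing over identical pairs and over pairs with one common member gives
$$Var(d_j)=O(n^2n^{-3}+n^3n^{-4})=O(1/n).$$

Next consider an observation $i$, and condition on $y_i=y$. If $y\notin[-M-1,M+2]$ then $d_i=0$. Otherwise $d_i$ is a sum of $2k-1$ independent terms of size $O(1/n)$, so its conditional variance is $O(1/n)$. Its conditional mean is at most

$$\frac{(2k-1)\,2\delta}{4k^2\delta f(y)}\sum_j\big(\psi(y-t_j)+O(\delta)\big)\le1+O(1/n),$$

because $k^{-1}\sum_j\psi(y-t_j)$ is a Riemann sum for $f(y)$.

It follows that $\sum_v(d_v-1)_+$ and $\sum_j|d_j-P_M|$ both have expectation $O(\sqrt n)$. Now divide the weight of each triple by the largest of $1$ and its three values $d_v$. Every vertex then has weight at most one, and the total weight falls by at most $\sum_v(d_v-1)_+$. With high probability the new total is at least $(1-2\gamma)k$.

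**(iii) Rounding.** Two cells share no weight, and two observations share weight $O(1/n)$. With high probability, every interval of length $2\delta$ contains $O(\lambda)$ of the $y_i$ that lie in $[-M-1,M+2]$. This follows from Chernoff's bound on a grid of $O(n)$ intervals. So a cell and an observation share weight $O(\lambda/n)$.

Kahn's theorem now gives disjoint pairs serving all but at most $3\gamma k$ cells. Serve the remaining cells one at a time from the reserve. This uses at most $6\gamma k<cn/2$ observations. Each of them spoils at most one of the disjoint pairs that (i) provides for a given cell, so a pair is always available. ■

**Proof of Proposition 1.** Take $\eta$, $\theta$, $k$ and the pairs as in lemma 2. Start from the cells, and move the $j$th pair to category $j$.

The remaining $n-2k\ge\eta n$ observations have $y$-values summing to $\sum_iy_i-2k\bar\mu+O(1)$. Their mean therefore tends to $\bar\mu$ in probability. With high probability it lies in $\mu(Q_{j^*})$ for some $j^*$. Move all of them to category $j^*$.

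The result is feasible. We have $|\hat y_j-t_j|\le\theta/(2n)$ for $j\ne j^*$, and $|\hat y_{j^*}-t_{j^*}|\le B/k$. By the triangle inequality in $L^2$,

$$\sqrt{R(C)}\le\frac{B}{\sqrt{12}\,k}+\frac{\theta}{2n}+\frac{B}{k^{3/2}}.$$

Since $\eta$ and $\theta$ can be arbitrarily small, this proves the upper bound in (a). The lower bound in (b) then follows from lemma 1.

Now fix $\zeta>0$, and let $C$ be any feasible categorization with $R(C)\le B^2/n^2$. With high probability this includes all nearly optimal ones. If some prediction lay outside $[-\zeta,1+\zeta]$, then (1) would give $R(C)\ge\rho\zeta^2/n$, which is impossible for large $n$.

Hence the number $k_1$ of categories with a single observation is at most the number of $y_i$ in $[-\zeta,1+\zeta]$. Every other category contains at least two observations, so $2k\le n+k_1$. The law of large numbers, with $\zeta$ small, gives the upper bound in (b). Lemma 1 then gives the lower bound in (a). ■

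### 7.3 The value of gaps: lower bound

From here on, $\lesssim$, $\asymp$ and $O(\cdot)$ hide constants that depend only on $b$, $B$, $\sigma$ and $\rho$. The letter $c$ denotes a positive constant of the same kind. For a set $A$, let $N(A)$ be the number of $x_i$ in $A$, and let $Z(A)=\sum_{x_i\in A}z_i$.

**Lemma 3** *With high probability all of the following hold.*

***(a)*** *Every interval $I\subseteq[0,1]$ has $N(I)\lesssim n|I|+\lambda$ and $|Z(I)|\lesssim\sqrt{\lambda N(I)}$. In particular, $\max_i|z_i|\lesssim\sqrt\lambda$.*

***(b)*** *Every interval $I\subseteq[0,1]$ with $n|I|\ge\lambda^2$ has $N(I)\ge n|I|/2$. It contains at least $cn|I|$ observations with $z_i\in[1,2]$, and at least $cn|I|$ with $z_i\in[-2,-1]$.*

***(c)*** *For every integer $q\in[n^{1/5},n/\lambda^3]$ there is a $2q$-Lipschitz function $\varphi:\mathbb R\to[-1,1]$ with $\sum_i\varphi(\mu(x_i))z_i\ge c\sqrt{nq}$.*

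***(d)*** *For every integer $k\in[n^{1/3},n/\lambda^3]$, call the first $\lceil\lambda^2k\rceil$ observations the **pool**. Each cell $Q_j$ contains at most $3\lambda^2$ pool observations. Each interval $[l/k,(l+1)/k)$, $l\in\mathbb Z$, that meets $[-\sigma-3,\sigma+4]$ contains the $y$-value of a pool observation.*

**Proof of Lemma 3.** For the counts in (a) and (b), apply Chernoff's bounds to the $O(n^2)$ intervals with endpoints in $\frac1n\mathbb Z$. Any other interval can be approximated from inside and outside to within length $2/n$.

Given the $x_i$, intervals pick out at most $n^2$ nonempty sets of observations. Each $Z(I)$ is normal with variance $N(I)$, so it exceeds $3\sqrt{\lambda N(I)}$ in absolute value with probability at most $2n^{-9/2}$. This completes (a) and (b).

For (c), let $\varphi_l$ be the tent function of height one on $[(l-1)/q,l/q]$, for $l=1,\dots,q$. Put $T_l=\sum_i\varphi_l(\mu(x_i))z_i$. The function $\varphi_l\circ\mu$ is at least $1/2$ on an interval of length at least $1/(2Bq)$. Condition on $x$-values for which the bound on $N(I)$ in (b) holds. Then the $T_l$ are independent centered normals with variances at least $n/(16Bq)$.

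Except with probability $e^{-cq}$, at least $q/4$ of the $|T_l|$ exceed their standard deviations. Take $\varphi=\sum_l\operatorname{sign}(T_l)\varphi_l$, and use a union bound over $q$.

Part (d) consists of $O(n^2)$ events. Each fails with probability at most $e^{-c\lambda^2}$, by Chernoff's bound and the positivity of the density of $y$. ■

**Lemma 4** *On the event of lemma 3, let $C$ be feasible with at most $s$ gaps, and put $\varepsilon=\sqrt{R(C)}$. For every integer $q\in[n^{1/5},n/\lambda^3]$,*

$$1\lesssim\lambda^{3/2}\left(\sqrt q\,\big(\varepsilon\sqrt s+\sqrt\varepsilon\big)+\frac{n\varepsilon+s}{\sqrt{nq}}\right).\tag{2}$$

**Proof of Lemma 4.** Call a piece *whole* if it is an entire category, and *broken* otherwise. There are at most $2s$ broken pieces. By (1) and lemma 3(a), a whole piece $I$ has $N(I)\lesssim\lambda n|I|$.

For a piece $I$ of $X_j$, let $D_I=\sup_{x\in I}|\mu(x)-\hat y_j|$. Then $|I|\lesssim D_I\lesssim\sqrt\lambda$. For any interval $A$ and number $a$,
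$$\int_A(u-a)^2du\ge\tfrac14|A|\sup_{u\in A}|u-a|^2.$$
Substituting $u=\mu(x)$ gives $\sum_I|I|D_I^2\lesssim\varepsilon^2$, and hence $\sum_I|I|^3\lesssim\varepsilon^2$. Since $\sum_I|I|=1$, the Cauchy–Schwarz and Hölder inequalities yield

$$\sum_I|I|D_I\lesssim\varepsilon,\qquad\sum_I|I|^{3/2}\lesssim\sqrt\varepsilon,\qquad\sum_{I\text{ broken}}D_I\sqrt{|I|}\lesssim\varepsilon\sqrt s.\tag{3}$$

Take $\varphi$ from lemma 3(c). If $X_j$ is convex, let $a_j$ be the value of $\mu$ at its midpoint. Otherwise let $a_j=\hat y_j$. The definition of $\hat y_j$ says that $\sigma Z(X_j)=\sum_{x_i\in X_j}(\hat y_j-\mu(x_i))$. Therefore

$$\sum_i\varphi(\mu(x_i))z_i=\sum_j\sum_{x_i\in X_j}\big(\varphi(\mu(x_i))-\varphi(a_j)\big)z_i+\frac1\sigma\sum_j\varphi(a_j)\sum_{x_i\in X_j}\big(\hat y_j-\mu(x_i)\big).\tag{4}$$

The last term is at most a constant times $\sum_IN(I)D_I$ in absolute value. A whole piece contributes $O(\lambda n|I|D_I)$ to this sum, and a broken piece contributes $O(n|I|D_I+\lambda^{3/2})$. By (3), the total is $O(\lambda n\varepsilon+\lambda^{3/2}s)$.

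For the first term on the right of (4), consider a piece $I$ of $X_j$ and put $g=\varphi\circ\mu-\varphi(a_j)$. The total variation of $g$ on $I$ is at most $2Bq|I|$. Summation by parts and lemma 3(a) give

$$\Big|\sum_{x_i\in I}g(x_i)z_i\Big|\lesssim\Big(\sup_I|g|+q|I|\Big)\sqrt{\lambda N(I)}.$$

There are three cases.

- If $I$ is whole, then $\sup_I|g|\lesssim q|I|$. The bound is $O(q\lambda\sqrt n\,|I|^{3/2})$, and these terms sum to $O(q\lambda\sqrt{n\varepsilon})$.
- If $I$ is broken and $n|I|\ge\lambda$, then $\sup_I|g|+q|I|\lesssim qD_I$ and $N(I)\lesssim n|I|$. These terms sum to $O(q\varepsilon\sqrt{\lambda ns})$.
- If $I$ is broken and $n|I|<\lambda$, then $\sup_I|g|\le2$, $q|I|\le1$ and $N(I)\lesssim\lambda$. These terms sum to $O(\lambda s)$.

The left side of (4) is at least $c\sqrt{nq}$. Dividing by $\sqrt{nq}$ gives (2). ■

**Proof of Proposition 2, lower bound.** Suppose first that $n^{1/3}\le s\le n/\lambda^4$. Put $\varepsilon_0=\sqrt{G_n(s)}$ and $H=\max\{n\varepsilon_0,s\}$. Thus $H=n\varepsilon_0$ when $s\le n^{3/5}$, and $H=s$ otherwise. In both cases,

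$$\varepsilon_0s\ge1,\qquad\varepsilon_0H=\sqrt{n/s},\qquad n^{3/5}\le H\le n/\lambda^4 .$$

Hence $q=\lceil\lambda^4H^2/n\rceil$ is admissible in lemma 4.

Suppose that some feasible $C$ with at most $s$ gaps had $\varepsilon\le\lambda^{-8}\varepsilon_0$. Since $\varepsilon_0s\ge1$, we would have $\varepsilon\sqrt s+\sqrt\varepsilon\le2\lambda^{-4}\varepsilon_0\sqrt s$. Consequently

$$\sqrt q\,\big(\varepsilon\sqrt s+\sqrt\varepsilon\big)\le\frac{2\lambda^2H}{\sqrt n}\cdot2\lambda^{-4}\varepsilon_0\sqrt s=4\lambda^{-2},\qquad\frac{n\varepsilon+s}{\sqrt{nq}}\le2\lambda^{-2}.$$

Then (2) would read $1\lesssim\lambda^{-1/2}$, which is false for large $n$. So $R_n(s)\ge\lambda^{-16}G_n(s)$.

For $s\le n^{1/3}$, use $R_n(s)\ge R_n(n^{1/3})$. For $s\ge n/\lambda^4$ we have $G_n(s)\le\lambda^{12}n^{-2}$, and lemma 1 with $k\le n$ suffices. ■

### 7.4 The value of gaps: upper bound

**Lemma 5** *With high probability the following holds for all integers $k$ and $r$ such that $r$ is even, $\lambda^2\le r\le k$, and $m:=n/(kr)\ge\lambda^2$. Cut each of the $k$ cells into $r$ blocks of equal length. Then there is a partition $\{X_1,\dots,X_k\}$ in which $X_j$ consists of exactly $r$ blocks from $Q_j$ and the cells adjacent to it, and*

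$$|Z(X_j)|\lesssim\lambda^{3/2}\sqrt m\qquad\text{for all } j.$$

**Proof of Lemma 5.** Start from $X_j=Q_j$. For each $j<k$, pair the $r/2$ blocks in the right half of $Q_j$ with the $r/2$ blocks in the left half of $Q_{j+1}$. Different boundaries use different blocks. Exchanging a pair transfers
$$\Delta=Z(\text{left block})-Z(\text{right block})$$
from $Z(X_j)$ to $Z(X_{j+1})$.

Condition on $x$-values for which the bound on $N(I)$ in lemma 3(b) holds. The amounts $\Delta$ at a boundary are then independent centered normals with variances at least $m$. Each exceeds $\sqrt m$ with probability above $0.15$, and likewise for $-\Delta$. By Hoeffding's inequality, except with probability $2e^{-cr}$, at least $r/20$ of them exceed $\sqrt m$ and at least $r/20$ are below $-\sqrt m$. Since $r\ge\lambda^2$, with high probability this holds for all $k$, $r$ and $j$.

By lemma 3(a), $|\Delta|\lesssim\sqrt{\lambda m}$. So any amount $F$ with $|F|\le r\sqrt m/20$ can be transferred across a boundary, up to an error $O(\sqrt{\lambda m})$. One simply exchanges pairs of the appropriate sign until $F$ is reached.

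Let $w=\lfloor r/\lambda^2\rfloor$, so that $1\le w\le k$. Divide the cells into runs of consecutive cells, each containing between $w$ and $2w$ cells. Consider a run of $w'$ cells, and let $S_l$ be the sum of the $z_i$ over its first $l$ cells. By lemma 3(a),

$$|S_l|\lesssim\sqrt{\lambda wrm}\le r\sqrt{m/\lambda}.$$

Thus $F_l=S_l-lS_{w'}/w'$ satisfies $|F_l|\le r\sqrt m/20$ for large $n$. Transfer $F_l$ across the $l$th internal boundary of the run, and transfer nothing between runs. Every category in the run then has noise sum $S_{w'}/w'+O(\sqrt{\lambda m})$. Finally,
$$|S_{w'}|/w'\lesssim\sqrt{\lambda rm/w}\lesssim\lambda^{3/2}\sqrt m.\qquad■$$

**Proof of Proposition 2, upper bound.** Work on the events of lemmas 3 and 5. All categorizations below have nonempty categories of length $1/k$, so they are feasible.

**(i) $s\le\lambda^3n^{1/3}$.** Use the $k=\lceil n^{1/3}\rceil$ cells as categories. By lemma 3(a) and (b), for $x\in Q_j$,
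$$|\hat y_j-\mu(x)|\lesssim1/k+\sqrt{\lambda k/n}.$$
So $R(C)\lesssim\lambda n^{-2/3}\le\lambda^{5/2}G_n(s)$.

**(ii) $\lambda^3n^{1/3}\le s\le n^{3/5}$.** Put $k=\lfloor(ns)^{1/4}\rfloor$ and $r=2\lfloor s/(2k)\rfloor$. Then $\lambda^2\le r\le k$ and $m\ge n/s\ge\lambda^2$, so lemma 5 applies. Its partition has at most $kr\le s$ pieces. Each category contains at least $rm/2$ observations. Hence, for $x\in X_j$,
$$|\hat y_j-\mu(x)|\lesssim\frac1k+\frac{\lambda^{3/2}}{r\sqrt m}.$$
Since $r^2m=rn/k\asymp k^2$, we obtain $R(C)\lesssim\lambda^3k^{-2}\lesssim\lambda^3G_n(s)$.

**(iii) $n^{3/5}\le s\le n/\lambda$.** Put

$$r=2\big\lceil\lambda^{3/2}\sqrt{n/s}\,\big\rceil,\qquad k=\lfloor n/r^3\rfloor,\qquad h=\lceil\lambda^2r\rceil .$$

Then $\lambda^2\le r\le k$, $r^2\le m\le2r^2$ and $n^{1/3}\le k\le n/\lambda^3$. Start from the partition of lemma 5, which has $|Z(X_j)|\lesssim\lambda^{3/2}r$. I decide in four steps which observations to move.

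*Step 1: withdraw the pool of lemma 3(d).* Each category loses $O(\lambda^2)$ observations, so its noise sum changes by $O(\lambda^{5/2})$. The sum is therefore still $O(\lambda^{3/2}r)$, which is $o(h)$.

*Step 2: withdraw exactly $h$ more observations from each category.* Do so one at a time. Each time, choose an observation with $1\le|z_i|\le2$ and with the sign of the current noise sum (either sign if the sum is zero). By lemma 3(b), the category contains at least $cr^3-O(\lambda^2)$ candidates of each sign, and $h=o(r^3)$. So the choice is always possible, and the set $A_j$ of remaining observations is nonempty.

While the absolute value of the sum exceeds $2$, each withdrawal lowers it by at least $1$. Once it is at most $2$, it stays so. Hence $e_j=\sum_{i\in A_j}z_i$ lies in $[-2,2]$. The $z$-values of the $h$ withdrawn observations sum to $o(h)$.

*Step 3: give each category two pool observations.* Treat $j=1,\dots,k$ in turn. Let $\tau_j=t_j-\sigma e_j/2\in[-\sigma,1+\sigma]$, and choose $l$ with $\tau_j\in[l/k,(l+1)/k)$.

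For each $d=1,\dots,2k$, lemma 3(d) provides pool observations with values $y$ and $y'$ in the grid intervals numbered $l-d$ and $l+d$. These $2k$ pairs are disjoint, and each satisfies $|y+y'-2\tau_j|\le2/k$. At most $2k-2$ pool observations have been used so far, so one of the pairs is free. Move it to category $j$.

The deviations from $t_j$ in that category now sum to
$$\sum_{i\in A_j}\big(\mu(x_i)-t_j\big)+(y+y'-2\tau_j).$$
Each term is $O(1/k)$, so the category's mean is within $O(1/k)$ of $t_j$.

*Step 4: place the leftovers.* The $y$-values of the $hk$ observations withdrawn in step 2 sum to
$$\sum_j\big(ht_j+O(h/k)+o(h)\big)=hk\big(\bar\mu+o(1)\big).$$
The unused pool observations number $O(\lambda^2k)$, and their $y$-values sum to $O(\lambda^{5/2}k)$. Both quantities are $o(hk)$, since $h\ge\lambda^4$.

The mean of all leftovers is therefore $\bar\mu+o(1)$, and so it lies in $\mu(Q_{j^*})$ for some $j^*$. Move them all to category $j^*$. Its new mean is a weighted average of two numbers that are each within $O(1/k)$ of $t_{j^*}$.

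The number of pieces is now at most
$$kr+2\big(\lceil\lambda^2k\rceil+hk\big)\lesssim\lambda^2rk\le\lambda^2n/r^2\le s/\lambda,$$
so there are at most $s$ gaps for large $n$. Apart from finitely many points, $X_j$ still lies in $Q_j$ and the adjacent cells. Hence
$$R(C)\lesssim k^{-2}\lesssim r^6n^{-2}\lesssim\lambda^9G_n(s).$$

**(iv) $s\ge n/\lambda$.** By (iii), $R_n(s)\le R_n(n/\lambda)\lesssim\lambda^{12}n^{-2}\le\lambda^{12}G_n(s)$.

The constants in the four cases do not depend on $s$. So $R_n(s)\le\lambda^{16}G_n(s)$ for all $s$ once $n$ is large. ■

**Proof of Corollary 1.** The first claim is proposition 2 with $s=0$. For the second, proposition 2 gives $R_n(n/\lambda^6)\ge\lambda^2n^{-2}$. By proposition 1(a), this exceeds $R_n^*+n^{-3}$ with high probability. ■
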